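\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\C{{\mathcal{C}}}
\def\D{{\mathcal{D}}}
\def\M{{\mathcal{M}}}
\def\R{{\mathcal{R}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Which Constraints Can Communication-Free Learning Satisfy Under
Sensing Restrictions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checco and Leith proved that Communication-Free Learning (CFL) colors any
colorable graph, provided that every conflict is sensed by someone and the
sensing graph is strongly connected. We keep these two hypotheses and ask which
constraints can take the place of coloring. Call a clause \emph{breakable} if
each of its variables can violate it, whatever values the others hold. Consider
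first networks in which some pair of variables shares exactly one clause and
both sense it. Over every finite alphabet and for every arity, we show that CFL
solves all satisfiable problems built from a set of relations if and only if the
non-unary relations are all breakable, or the problems are trivial because each
variable has a value that satisfies all of its clauses. For Boolean variables
the same classification holds without the special pair. In both settings the
convergence time for $N$ variables is $\exp(O(N^3))$, with the alphabet and the
algorithm parameters fixed. For four or more values the pair cannot be dispensed
with, and for three values we leave this open. Over any alphabet, a balance
condition on the clauses can replace the pair. This gives almost sure
convergence for overlapping channels, and for any single symmetric interference
relation between channels. In contrast, cumulative interference and
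channel-dependent interference can defeat CFL.
\end{abstract}

\section{Introduction}

Wireless devices often have to agree on channels, time slots or codes without
being able to exchange messages. Communication-Free Learning (CFL)
\cite{clifford,duffy} meets this need with a simple rule. A device that senses
no violated constraint keeps its value, and a device that senses one draws a new
value at random. When each constraint is sensed by all of the devices involved
in it, CFL almost surely solves any satisfiable Constraint Satisfaction Problem
(CSP) \cite{duffy}. The form of the constraints plays no role in this result.

Hidden terminals break the assumption of full sensing, since a device can then
cause interference that it does not notice. Checco and Leith \cite{checco}
showed that graph coloring survives this. It is enough that each conflict is
sensed at one end and that the directed graph recording who senses whom is
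strongly connected. Their proof passes dissatisfaction around a cycle until it
arrives at the hidden terminal, and then rotates the colors on the cycle back
into place. Both steps rely on one device copying the color of another. The
extension to general CSPs is listed in \cite{checco} as future work.

No unconditional extension is possible. Suppose that a receiver tolerates one
interferer on its channel but not two. If the other two devices in such a
constraint use different channels, then nothing that the third device does will
be noticed. The sensing graph has an edge, but dissatisfaction cannot cross it.
So under sensing restrictions the form of the constraints does matter, and we
are led to ask: \emph{for which constraints is a strongly connected sensing
graph enough?}

The example suggests requiring that each variable is always able to violate each
of its clauses. We call such clauses breakable. It is not clear that this
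suffices, because a device that passes on its dissatisfaction changes its own
value, and with general clauses there may be no way to undo the change. Indeed
we give a breakable problem on a directed triangle on which CFL fails. Our main
contribution is to show that two quite different hypotheses each exclude such
failures.
\begin{itemize}
\item Over any alphabet, it is enough that \emph{one} pair of devices, anywhere
in the network, shares exactly one clause and that both of them sense it.
\item When the variables are Boolean, no such pair is needed.
\end{itemize}
In either setting, every solution of a breakable, strongly connected problem can
be reached from every non-solution in $N^2$ iterations
(Theorem~\ref{thm:main}). This leads to an exact classification, in both
settings, of the sets of relations for which CFL always succeeds
(Theorem~\ref{thm:class} and Corollary~\ref{cor:bool}).

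Outside these settings we do not obtain a full classification. We prove instead
that CFL converges when the clauses satisfy a balance condition
(Theorem~\ref{thm:bal}). This contains the almost sure convergence result of
\cite{checco} and covers several standard interference models. Finally, for the
problems covered by these theorems, we give a necessary and sufficient condition
for convergence when the sensing graph is not strongly connected
(Theorem~\ref{thm:comp}).

\section{Related Work}

CFL originates with Clifford and Leith \cite{clifford}. Duffy, Bordenave and
Leith \cite{duffy} analyzed it for arbitrary CSPs with full sensing, by moving
dissatisfied variables toward a fixed solution. We reuse that idea. The closest
work to ours is \cite{checco}, which treats coloring clauses and bounds the
convergence time by $N^3\exp(N^4\log\gamma^{-1})\log\epsilon^{-1}$, in the
notation of Section~\ref{sec:solve}. Our Theorem~\ref{thm:bal} replaces its
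explicit rotation of colors by an averaging argument. A faster variant of CFL
for coloring is studied in \cite{fast}. We know of no earlier classification of
constraints under sensing restrictions.

Systems of parity constraints have been studied under other names. One is the
lamp lighting game in which only a vertex in the wrong state may be pressed
\cite{eriksson,goldwasser}. Another is the asynchronous dynamics of XOR
networks. For strongly connected XOR networks that contain a suitable induced
pair of cycles, Alcolei, Perrot and Sen\'e \cite{alcolei} proved a quadratic
bound on the number of updates needed to reach a configuration. They use the pair
of cycles to generate changes, which are then sent along a spanning tree. Our
Lemma~\ref{lem:write} follows the same plan, and we claim no novelty for the
pure parity case. What is new in Theorem~\ref{thm:main} is that the clauses need
have no algebraic structure, a variable may sense many clauses, and every
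strongly connected graph is allowed. Unlike \cite{alcolei}, we let several
variables move at once, as CFL does.

In game theory, the trajectories of CFL correspond to satisficing paths.
Yongacoglu et al.\ \cite{yongacoglu} give games in which such paths cannot reach
an equilibrium, together with sufficient conditions based on strict equilibria.
Breakability combined with strong connectivity resembles the interdependence
assumption of Young \cite{young} and of Marden, Young and Pao \cite{marden}.
Their players, however, have a discontented mood that can outlast its cause,
whereas a CFL device stops as soon as it is satisfied. The safe values defined
below are related to the clipping actions of Perlaza et al.\ \cite{perlaza}.
Classifying problems by their allowed relations goes back to Schaefer
\cite{schaefer}.

\section{Preliminaries}

\subsection{Constraint Satisfaction Problems}

The variables are indexed by $V=\{1,\dots,N\}$, with $N\ge2$, and take values in
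$\D=\{1,\dots,D\}$, with $D\ge2$. There is a finite set $\M$ of clauses. Clause
$m$ has a nonempty \emph{scope} $V_m\subseteq V$, and a function
$\Phi_m:\D^V\to\{0,1\}$ that depends only on the variables in $V_m$. An
assignment $x\in\D^V$ \emph{violates} $m$ if $\Phi_m(x)=0$. It is a
\emph{solution} if it violates no clause.

For $W\subseteq V$, let $[x;W]$ be the set of assignments that agree with $x$
outside $W$. We write $[x;j]$ for $[x;\{j\}]$ and call this set a
\emph{$j$-line}. Similarly, $[x;j,k]$ with $j\ne k$ is a \emph{plane}.

\begin{definition}[Language]
A \emph{language} $\Gamma$ is a set of relations $R\subseteq\D^r$, of any
arities $r\ge1$, none of which is empty or equal to $\D^r$. In a
\emph{$\Gamma$-problem}, each clause requires a tuple of distinct variables to
lie in a relation from $\Gamma$.
\end{definition}

\subsection{Sensing}

Each clause $m$ has a set $S_m\subseteq V_m$ of variables that sense it. The
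information set of variable $i$ is $\C_i=\{m:i\in S_m\}$. Variable $i$ is
\emph{dissatisfied} at $x$ if $x$ violates a clause in $\C_i$, and
\emph{satisfied} otherwise. We write $U(x)$ for the set of dissatisfied
variables. In a $\Gamma$-problem the sets $S_m$ may be chosen freely.

The \emph{sensing graph} $G'$ has vertex set $V$. For $j\ne i$ it has an edge
$j\to i$ when $i$ senses a clause whose scope contains $j$. For coloring
problems this is the graph of \cite{checco}. We use the following conditions,
the first two of which come from that paper.
\begin{description}
\item[(A)] Every clause is sensed by at least one variable.
\item[(B)] The sensing graph $G'$ is strongly connected.
\item[(C)] There are two variables that lie together in exactly one scope, and
both of them sense the corresponding clause.
\end{description}
Under (A), $x$ is a solution if and only if $U(x)=\emptyset$. In a network with
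one pairwise clause for each interfering pair of devices, (C) says that at least
one such pair hear each other.

\section{Constraints With Sensing Restrictions}

\subsection{Breakable and Balanced Clauses}

\begin{definition}[Breakable]
Clause $m$ is \emph{breakable by} $j\in V_m$ if every $j$-line contains an
assignment that violates $m$. A problem is \emph{breakable} if each clause $m$
is breakable by each $j\in V_m$ for which $S_m\setminus\{j\}\neq\emptyset$. A
language is \emph{breakable} if none of its relations of arity at least two
contains a whole line.
\end{definition}

If $\Gamma$ is breakable, then so is every $\Gamma$-problem. Unary clauses, such
as a ban on certain channels at one device, are not restricted.

\begin{definition}[Opt-Out]
A value $c$ is \emph{safe} for $\Gamma$ if each relation $R\in\Gamma$ of arity
$r\ge2$ contains every $r$-tuple in which $c$ appears. The language \emph{has an
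opt-out} if $\D$, and every nonempty intersection of unary relations from
$\Gamma$, contains a safe value.
\end{definition}

An opt-out makes satisfiable problems trivial, since each variable then has a
value that satisfies all of its clauses regardless of the other variables.

\begin{definition}[Balanced]
A problem is \emph{balanced} if there are weights $\mu_j:\D\to(0,\infty)$ for
$j\in V$, and functions $\omega_m:\D^V\to[0,\infty)$ for the clauses with
$|V_m|\ge2$, with the following properties. Each $\omega_m$ is positive exactly
on the assignments that violate $m$, and
\begin{equation}\label{eq:bal}
\sum_{y\in[x;j]}\mu_j(y_j)\,\omega_m(y)=1
\qquad\text{for all } x\in\D^V \text{ and } j\in V_m .
\end{equation}
\end{definition}

Every balanced problem is breakable.

\subsection{Examples}\label{sec:ex}

\subsubsection{Coloring and Linear Constraints}\label{ex:lin}
Suppose that, for every $j\in V_m$, every $j$-line contains the same number
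$r_m\ge1$ of assignments that violate $m$. Then \eqref{eq:bal} holds with
$\mu_j\equiv1$ and with $\omega_m=1/r_m$ on the violating assignments. This
covers the coloring clause $x_i\ne x_j$. It also covers $\sum_jc_jx_j=c$ and
$\sum_jc_jx_j\neq c$ over a finite field, when the coefficients $c_j$ are
nonzero.

\subsubsection{Channel Separation}\label{ex:sep}
Consider the clause $|x_i-x_j|\ge d_{ij}$, where $d_{ij}\ge1$. Take
$\mu_i\equiv\mu_j\equiv1$. Give weight $1/D$ to each violating pair $(c,c')$
with $c\ne c'$. Give $(c,c)$ the weight $1-n_c/D>0$, where $n_c$ is the number
of other values that conflict with $c$. The resulting matrix is symmetric and
its rows sum to one, so \eqref{eq:bal} holds.

\subsubsection{A Common Interference Relation}\label{ex:sym}
Let $F\subseteq\D^2$ be symmetric, and let every non-unary clause have the form
$(x_i,x_j)\notin F$. Suppose that $d(c)=|\{c':(c,c')\in F\}|$ is positive for
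all $c$. Then \eqref{eq:bal} holds with $\mu_j(c)=d(c)$ and with weight
$1/(d(c)d(c'))$ on each $(c,c')\in F$.

\subsubsection{Exact Counts}
The Boolean clause ``exactly $k$ of these variables are on'' is breakable by
each of its variables. More generally, a Boolean relation contains no line if
and only if no two of its tuples differ in just one position.

\section{Solving Constraint Problems With Sensing Restrictions}\label{sec:solve}

\subsection{Algorithm}

We use CFL exactly as in \cite[Algorithm 1]{checco}, with parameters
$a,b\in(0,1]$. Variable $i$ holds a distribution $p_i$ on $\D$, which is
initially uniform. In each iteration, all variables independently draw their
values from their distributions. A satisfied variable then replaces $p_i$ by the
point mass at $x_i$. A dissatisfied variable sets
\[
p_{i,c}\leftarrow(1-b)\,p_{i,c}+\frac{1}{D-1+a/b}\cdot
\begin{cases}a&\text{if }c=x_i,\\ b&\text{otherwise.}\end{cases}
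\]
Hence a satisfied variable keeps its value, and a dissatisfied variable next
takes any given value with probability at least
\[
\gamma=\frac{\min(a,b)}{D-1+a/b}.
\]

A \emph{step} is a transition from $x$ to any assignment in $[x;U(x)]$. Note
that a dissatisfied variable may keep its value in a step. An assignment is
\emph{reachable} from $x$ if some sequence of steps leads to it. We say that CFL
\emph{solves} a problem if it finds a solution with probability one.

\begin{lemma}\label{lem:prob}
Assume (A). CFL solves a problem if and only if a solution is reachable from
every assignment. If $T$ steps always suffice, then for every
$\epsilon\in(0,1)$, with probability at least $1-\epsilon$, a solution is found
within $T\lceil\gamma^{-NT}\log\epsilon^{-1}\rceil$ iterations of the initial
draw.
\end{lemma}
\begin{proof}
Every assignment has positive probability of being drawn first, and CFL moves
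only by steps. So reachability is necessary. Conversely, there are finitely many
assignments, so reachability gives a uniform bound $T$. Given any history, a
prescribed step has probability at least $\gamma^N$. Also, CFL never leaves a
solution. The probability of failure after $kT$ iterations is therefore at most
$(1-\gamma^{NT})^k\le\exp(-k\gamma^{NT})$.
\end{proof}

\subsection{Convergence Analysis}

Our main convergence result is the following.

\begin{theorem}\label{thm:main}
Consider a satisfiable, breakable problem that fulfills (A) and (B). Suppose
that either (C) holds or $D=2$. Then every solution is reachable in at most
$N^2$ steps from every assignment that is not a solution. Consequently, with
probability at least $1-\epsilon$, CFL finds a solution within
\[
N^2\left\lceil\exp(N^3\log\gamma^{-1})\log\epsilon^{-1}\right\rceil
\]
iterations of the initial draw.
\end{theorem}
\begin{proof}
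See Appendix.
\end{proof}

The proof looks for a small part of the network that can dissatisfy its
neighbors while remaining able to move. Such a part can be used repeatedly to
set all of the other variables, starting with the farthest. Condition (C)
supplies it directly. For Boolean variables it has to be found within the
structure of $G'$, and cycles and complete subgraphs need separate arguments.

In general no such part need exist, as when a single conflict circulates around
a directed cycle in a coloring problem. The next result handles balanced
problems by showing that the passage of dissatisfaction can always be undone.

\begin{theorem}\label{thm:bal}
CFL solves every satisfiable, balanced problem that fulfills (A) and (B).
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Breakability alone is not enough once there are three values.

\begin{proposition}\label{prop:tri}
For every $D\ge3$ there is a satisfiable, breakable problem with three variables
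that fulfills (A) and (B) but is not solved by CFL. For $D\ge4$ it is a
$\Gamma$-problem for a breakable language $\Gamma$ with one binary relation.
\end{proposition}
\begin{proof}
Let $L=\{1,2\}$ and $H=\{3,\dots,D\}$, and define
\[
R=\{(1,2),(2,1)\}\ \cup\ (H\times L)\ \cup\ \{(c,c):c\in H\}.
\]
For each edge $j\to i$ of a directed triangle, impose the clause
$(x_j,x_i)\in R$, sensed only by $i$. The assignment $(3,3,3)$ is a solution.
Variable $j$ can always violate the clause, by taking the value $x_i$ if
$x_i\in L$ and the value $1$ otherwise. So the problem is breakable. If
$D\ge4$, then $i$ can also always violate the clause, by taking the value $x_j$
if $x_j\in L$ and a value in $H\setminus\{x_j\}$ otherwise. So $\{R\}$ is then a
breakable language.

Let $x$ be an assignment in which both $1$ and $2$ appear. Exactly one variable
is dissatisfied. It is the variable with a value in $H$ if there is one, and
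otherwise it is the variable that repeats the value of its predecessor. In both
cases the two satisfied variables hold $1$ and $2$. Hence both values still
appear after any step, and no solution is reachable from $x$.
\end{proof}

\subsection{Classification of Constraints}

We can now say exactly which languages are suitable for CFL.

\begin{theorem}\label{thm:class}
Let $D\ge2$ and let $\Gamma$ be a language. CFL solves every satisfiable
$\Gamma$-problem that fulfills (A), (B) and (C) if and only if $\Gamma$ is
breakable or has an opt-out.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}\label{cor:bool}
Let $D=2$, and regard the two values as false and true. CFL solves every
satisfiable $\Gamma$-problem that fulfills (A) and (B) if and only if one of the
following holds:
\begin{enumerate}
\item no relation in $\Gamma$ contains two tuples that differ in just one
position;
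\item every relation in $\Gamma$ has the form $x_1\vee\dots\vee x_r$;
\item every relation in $\Gamma$ has the form
$\neg x_1\vee\dots\vee\neg x_r$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case says that $\Gamma$ is breakable. If it fails, then $\Gamma$ has a
relation of arity at least two. A value $c$ is safe exactly when each such
relation omits only the constant tuple of the opposite value. At most one value
is then safe, and an opt-out further requires each unary relation to be $\{c\}$.
These are the second and third cases. Necessity now follows from
Theorem~\ref{thm:class}. Sufficiency follows from Theorem~\ref{thm:main} in the
first case, and from Lemma~\ref{lem:opt} in the Appendix in the other two.
\end{proof}

This boundary differs from the one between easy and hard CSPs \cite{schaefer}.
Under (A) and (B), CFL solves every satisfiable instance of 1-in-3 SAT, which is
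NP-complete, yet it can fail on 2-SAT.

By Proposition~\ref{prop:tri}, Theorem~\ref{thm:class} becomes false for each
$D\ge4$ if (C) is removed. We do not know whether (C) can be removed from that
theorem when $D=3$.

\subsection{Beyond Strongly Connected Sensing Graphs}

For coloring, \cite[Theorem 2]{checco} gives a sufficient condition for
convergence in terms of the chromatic number and in-degree of each strongly
connected component of $G'$. The results above give an exact condition. The
\emph{ancestors} of a component $B$ are the variables outside $B$ that have a
path to $B$.

\begin{theorem}\label{thm:comp}
Consider a problem that fulfills (A) and one of the following:
\begin{enumerate}
\item it is balanced;
\item it is breakable and $D=2$;
\item it is breakable, and each strongly connected component with more than one
variable contains a pair as in (C).
\end{enumerate}
Then CFL solves the problem if and only if, for every strongly connected
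component $B$ and every assignment $x$ at which all ancestors of $B$ are
satisfied, there is an assignment in $[x;B]$ at which all variables of $B$ are
satisfied.
\end{theorem}
\begin{proof}
Whether an ancestor of $B$ is satisfied depends only on the values of the
ancestors. So if the condition fails for $B$ and $x$, then starting from $x$ the
ancestors never move, and some variable of $B$ is always dissatisfied.

Conversely, start from any assignment and treat the components in topological
order. While treating $B$, hold all other variables fixed, and consider the
problem on $B$ formed by the clauses sensed in $B$. The variables that sense a
given clause all lie in one component. This problem therefore fulfills (A), its
sensing graph is the subgraph induced by $B$, and it inherits whichever of the
three hypotheses is assumed. The ancestors of $B$ are already satisfied, so it
is satisfiable. Hence one of its solutions is reachable: directly if $|B|=1$,
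and by Theorem~\ref{thm:main} or Theorem~\ref{thm:bal} otherwise. Earlier
components remain satisfied. Now apply Lemma~\ref{lem:prob}.
\end{proof}

One consequence is that an extra channel can destroy convergence. Take the
coloring problem on a directed $6$-cycle, with a seventh vertex that senses the
first, third and fifth vertices of the cycle. With $D=2$ these three vertices
agree in every proper coloring of the cycle, so CFL solves the problem. With
$D=3$ the cycle can be colored $1,3,2,1,3,2$, which leaves no color for the
seventh vertex, so CFL does not solve it.

\section{Case Study: Models of Channel Interference}

Coloring models channels that do not overlap, and receivers that are disrupted
by any single interferer on their channel. We now apply our results to models
that relax these assumptions.

\begin{corollary}\label{cor:chan}
CFL solves every satisfiable problem that fulfills (A) and (B) and is of one of
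the following kinds.
\begin{enumerate}
\item Each non-unary clause is a separation requirement $|x_i-x_j|\ge d_{ij}$
with $d_{ij}\ge1$, or is a clause as in Section~\ref{ex:lin}.
\item Each non-unary clause is $(x_i,x_j)\notin F$, for one symmetric relation
$F$ in which every channel conflicts with at least one channel (possibly
itself).
\item Every clause is $(x_i,x_j)\notin F$, for one arbitrary symmetric
relation~$F$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two kinds are balanced by Section~\ref{sec:ex}; for the first, note
that Sections~\ref{ex:lin} and~\ref{ex:sep} use the same weights $\mu_j$. A
problem of the third kind is either of the second kind, or has a channel that
conflicts with nothing. That channel is safe, and Lemma~\ref{lem:opt} applies.
\end{proof}

The first kind includes overlapping channels, such as those of the 2.4\,GHz
band, with separations that vary from pair to pair and with channels barred at
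individual devices. The third kind extends the convergence theorem of
\cite{checco} from colorings to homomorphisms into any undirected graph.

Two other natural models fall on the wrong side of Theorem~\ref{thm:class}.
Channel-dependent interference \cite{clifford,duffy} uses clauses that are
violated when $x_i=x_j=c$, with one relation for each channel $c$. The simplest
form of cumulative interference uses clauses that are violated when
$x_i=x_j=x_k$. Neither language is breakable, and neither has a safe value. Each
therefore has satisfiable problems that fulfill (A), (B) and (C) and that CFL
does not solve, although CFL solves all of their satisfiable problems under full
sensing \cite{duffy}.

\section{Conclusions}

With full sensing, CFL converges whatever the constraints are. With strongly
connected but restricted sensing, the deciding property is whether each device
can always make itself noticed. Apart from trivial languages, this property is
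necessary. It is also sufficient if the variables are Boolean, or if one pair of
devices shares a single clause that both sense. The stronger property of balance
is sufficient without either of these assumptions.

The classification without (C) remains open for $D\ge3$. In particular, we do
not know whether a breakable language on three values can defeat CFL under (A)
and (B). We also do not know whether balanced problems that fulfill (A) and (B)
always have a solution within a polynomial number of steps.

\section*{Appendix: Proofs}

\subsection*{Breakable Problems}

Throughout this part the problem is breakable and fulfills (A) and (B). Fix a
starting assignment that is not a solution. Let $\R_t$ be the set of assignments
that are reachable from it in at most $t$ steps. By the definition of a step,
\begin{equation}\label{eq:step}
x\in\R_t\ \text{ and }\ W\subseteq U(x)
\quad\Longrightarrow\quad [x;W]\subseteq\R_{t+1}.
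\end{equation}
We also use two facts about $G'$.
\begin{description}
\item[(F1)] Whether $i$ is dissatisfied depends only on $x_i$ and on the values
$x_j$ with $j\to i$.
\item[(F2)] If $j\to i$, then every $j$-line contains an assignment at which $i$
is dissatisfied.
\end{description}
The first follows from the definition of $G'$, and the second from breakability.

\begin{lemma}\label{lem:pass}
Let $j\to i$, let $x$ be an assignment, and choose $y\in[x;j]$ with $i\in U(y)$.
\begin{description}
\item[(a)] If $[x;j]\subseteq\R_t$, then $[y;i]\subseteq\R_{t+1}$.
\item[(b)] If $k\notin\{i,j\}$, $k\not\to i$ and $[x;j,k]\subseteq\R_t$, then
$[y;i,k]\subseteq\R_{t+1}$.
\end{description}
\end{lemma}
\begin{proof}
Such a $y$ exists by (F2), and (a) follows from \eqref{eq:step}. In (b), every
assignment in $[y;k]$ lies in $\R_t$, and by (F1) each of them has $i$
dissatisfied. Apply \eqref{eq:step} to each of them.
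\end{proof}

We refer to repeated use of Lemma~\ref{lem:pass}(a) as \emph{passing a line}
along a path. It takes one step per edge and alters only variables on the path.
Part (b) says that a second variable $k$ can be kept free at the same time. The
different values of $k$ may be reached by different sequences of steps. Thus $k$
need not stay dissatisfied while the line is passed.

\begin{definition}[Live Sets and Feeding]
A set $B\subseteq V$ is \emph{live at $(x,t)$} if $\R_t$ contains a line $[y;k]$
with $k\in B$ and $y\in[x;B]$. The set $B$ \emph{feeds} a variable $p\notin B$
if, whenever $B$ is live at $(x,t)$,
\begin{equation}\label{eq:feed}
\R_{t+|B|+1}\text{ contains a plane }[y;k,p]\text{ with }k\in B
\text{ and }y\in[x;B].
\end{equation}
\end{definition}

Being live at $(x,t)$ depends only on the values of $x$ outside $B$, and it is
preserved when $t$ increases. The starting assignment has a dissatisfied
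variable, so $V$ is live at $(x,1)$ for every $x$.

Call $W\subseteq V$ \emph{strong} if $|W|\ge2$ and the induced subgraph $G'[W]$
is strongly connected. An \emph{out-neighbor} of $B$ is a variable outside $B$
that receives an edge from $B$.

\begin{lemma}\label{lem:write}
Let $W$ be strong, and let $B$ be a nonempty proper subset of $W$ that feeds all
of its out-neighbors in $W$. If $W$ is live at $(s,t)$, then $B$ is live at
$(s,\,t+(N+1)|W\setminus B|)$.
\end{lemma}
\begin{proof}
Pass the given line along a shortest path in $G'[W]$ to $B$. After at most
$|W\setminus B|$ steps, $B$ is live at some $x\in[s;W]$.

Now treat the variables of $W\setminus B$ in order of nonincreasing distance
from $B$ in $G'[W]$. We maintain an assignment $x\in[s;W]$ at which $B$ is live
and which agrees with $s$ on the variables already treated. Let $q$ be the next
variable, and let $p_0\to p_1\to\dots\to p_r=q$ be a shortest path in $G'[W]$
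from $B$ to $q$. Since $B$ feeds $p_1$, after $|B|+1$ steps we have a plane
$[y;k,p_1]$ with $k\in B$ and $y\in[x;B]$. No variable of $B$ has an edge to any
of $p_2,\dots,p_r$. We may therefore apply Lemma~\ref{lem:pass}(b) $r-1$ times.
This gives a plane $[y';k,q]$, where $y'$ differs from $y$ only on
$p_1,\dots,p_{r-1}$. Those variables are closer to $B$ than $q$ is, so none of
them has been treated. The plane contains a $k$-line on which $q$ has the value
$s_q$, and this restores the invariant.

Each variable takes at most $|B|+r\le N$ steps. At the end $x$ agrees with $s$
outside $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (C)]
Let $B=\{u,v\}$ be the pair in (C), and let $m$ be their common clause. Both
variables sense $m$, so $m$ is breakable by both. Suppose that $B$ is live at
$(x,t)$. The corresponding line contains an assignment $z\in\R_t$ that violates
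$m$. Then $B\subseteq U(z)$, and so
\begin{equation}\label{eq:pair}
[x;B]\subseteq\R_{t+1}.
\end{equation}

We claim that $B$ feeds each of its out-neighbors $p$. By symmetry, assume that
$p$ senses a clause $m'$ with $u\in V_{m'}$. If $m'=m$, then $v,p\in U(z)$, and
so $[z;v,p]\subseteq\R_{t+1}$. If $m'\ne m$, then $v\notin V_{m'}$ by (C).
Choose $y\in[x;u]$ that violates $m'$. Every assignment in $[y;v]$ violates $m'$
and lies in $\R_{t+1}$ by \eqref{eq:pair}. Hence $[y;v,p]\subseteq\R_{t+2}$,
which proves the claim.

Let $s$ be any solution. By Lemma~\ref{lem:write} with $W=V$, or trivially if
$N=2$, the set $B$ is live at $(s,\,1+(N+1)(N-2))$. By \eqref{eq:pair},
$s\in\R_{N^2-N}$. The time bound follows from Lemma~\ref{lem:prob}.
\end{proof}

For the rest of this part let $D=2$. Write $x^j$ for $x$ with the value of $j$
flipped. Fact (F2) now says that if $j\to i$ and $i$ is satisfied at $x$, then
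$i$ is dissatisfied at $x^j$. A set is \emph{complete} if any two of its
variables are joined by edges in both directions.

\begin{lemma}\label{lem:emit}
Let $B$ be strong and live at $(x,t)$, and let $p$ be an out-neighbor of $B$.
Then either \eqref{eq:feed} holds, or all of the following hold: $B$ is
complete, every variable of $B$ has an edge to $p$, and
$[x;B]\subseteq\R_{t+1}$.
\end{lemma}
\begin{proof}
Suppose first that some variable of $B$ has no edge to $p$. Since $B$ is strong,
it contains an edge $u\to k$ with $u\to p$ and $k\not\to p$. Take a walk in
$G'[B]$, of length between $1$ and $|B|$, from the direction of the given line
to $u$. Pass the line along all but the last edge of this walk, and apply (F2)
to the last edge. We obtain $y\in[x;B]\cap\R_{t'}$ with $u\in U(y)$, where
$t'=t+|B|-1$. There are three possibilities.
\begin{itemize}
\item If $p\in U(y)$, then $[y;u,p]\subseteq\R_{t'+1}$.
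\item If $k\in U(y)$, then $[y;u,k]\subseteq\R_{t'+1}$.
Lemma~\ref{lem:pass}(b), applied to $u\to p$, gives a plane
$[y';k,p]\subseteq\R_{t'+2}$ with $y'\in[y;u]$.
\item If $k$ and $p$ are both satisfied at $y$, then both are dissatisfied at
$y^u\in\R_{t'+1}$. Hence $[y^u;k,p]\subseteq\R_{t'+2}$.
\end{itemize}
In each case \eqref{eq:feed} holds.

Now suppose that every variable of $B$ has an edge to $p$, and that
\eqref{eq:feed} fails. Then
\begin{equation}\label{eq:never}
\text{no } y\in[x;B]\cap\R_{t+1}\text{ has both } p\in U(y)\text{ and }
U(y)\cap B\neq\emptyset .
\end{equation}
The direction of the given line has an edge to another variable of $B$. By (F2),
the line therefore contains an assignment $y\in\R_t$ for which $Q=U(y)\cap B$ is
nonempty. By \eqref{eq:never}, $p$ is satisfied at $y$.

Let $u\in Q$. Then $y^u\in\R_{t+1}$ and $p$ is dissatisfied at $y^u$. By
\eqref{eq:never}, all of $B$ is satisfied at $y^u$. By (F2), every $k\in B$ with
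$u\to k$ is therefore dissatisfied at $y$, that is, $k\in Q$. Since $B$ is
strong, it follows that $Q=B$, and so $[x;B]\subseteq\R_{t+1}$. Finally,
flipping any $u\in B$ at $y$ turns every other variable of $B$ from dissatisfied
to satisfied. By (F1), $B$ is complete.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $s$ be a solution, and suppose that $G'[W]$ is a directed cycle of length
$n\ge2$ with no other edges. If $W$ is live at $(s,t)$, then
$s\in\R_{t+2n-1}$.
\end{lemma}
\begin{proof}
Let the cycle be $w_1\to\dots\to w_n\to w_1$. For each variable, rename its two
values $0$ and $1$ so that $s$ is identically $0$. We work inside $[s;W]$. By
(F1), whether $w_i$ is satisfied then depends only on the pair
$(x_{w_{i-1}},x_{w_i})$, with indices taken modulo $n$. It is satisfied at
$(0,0)$, and hence dissatisfied at $(1,0)$.

Suppose that every $w_i$ is dissatisfied at $(0,1)$. The given line contains an
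assignment with at least one $0$ on the cycle. As long as a $1$ remains, some
$1$ is preceded by a $0$, and it can be changed to $0$. We reach $s$ within
$n-1$ steps.

Otherwise, number the cycle so that $w_1$ is satisfied at $(0,1)$. It is then
dissatisfied at $(1,1)$ as well as at $(1,0)$. So $w_1$ is dissatisfied whenever
$x_{w_n}=1$. Pass the line to $w_n$ to obtain $y\in[s;W]\cap\R_{t+n-1}$ with
$y_{w_n}=1$. We claim that
\[
[y;\{w_1,\dots,w_j\}]\subseteq\R_{t+n-1+j}\qquad\text{for }j=1,\dots,n.
\]
For $j=1$ this is \eqref{eq:step}. Suppose that it holds for some $j<n$. Using
(F2), choose the values of $w_j,w_{j-1},\dots,w_1$, in that order, so as to
dissatisfy $w_{j+1},w_j,\dots,w_2$ respectively. No choice affects the variables
that were dissatisfied by earlier choices. The variable $w_1$ is dissatisfied
too, because $w_n$ still has the value $1$. Now \eqref{eq:step} gives the claim
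for $j+1$. The case $j=n$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ind}
Let $s$ be a solution. If $W$ is strong and live at $(s,t)$, then
\[
s\in\R_{t+(N+1)(|W|-2)+3}.
\]
\end{lemma}
\begin{proof}
We use induction on $|W|$ and distinguish three cases.

\emph{Case 1: no proper subset of $W$ is strong.} A shortest cycle in $G'[W]$
then passes through all of $W$. There is no other edge, since any other edge
would create a shorter cycle. Lemma~\ref{lem:cycle} applies, and
$2|W|-1\le(N+1)(|W|-2)+3$. This case includes $|W|=2$.

\emph{Case 2: some strong proper subset $B$ feeds all of its out-neighbors in
$W$.} Apply Lemma~\ref{lem:write}, and then the induction hypothesis for $B$.

\emph{Case 3: neither of the above holds.} By Lemma~\ref{lem:emit}, every strong
proper subset of $W$ is complete, and has an out-neighbor in $W$ that receives
an edge from each of its variables. Let $B$ be a maximal strong proper subset,
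and let $p$ be such an out-neighbor. Take a shortest path in $G'[W]$ from $p$ to
$B$, and let $u$ be its last vertex. Since $u\to p$, the vertices of this path
form a strong set. That set misses $B\setminus\{u\}$, so it is a proper subset
of $W$ and hence complete. In particular $p\to u$. Thus $B\cup\{p\}$ is strong,
and by maximality it equals $W$.

We show that either $s\in\R_{t+N+1}$, or $B$ is live at $(s,t+N+1)$. The
induction hypothesis for $B$ then finishes the proof. Note that $N\ge3$.

If the given line is a $p$-line, pass it to $u$. Then in any case $B$ is live at
$(s,t+1)$ or at $(s^p,t+1)$. In the former case we are done, so assume the
latter and apply Lemma~\ref{lem:emit}. Its first outcome is a plane
$[y;k,p]\subseteq\R_{t+|B|+2}$ with $k\in B$ and $y\in[s^p;B]$. This plane
contains a $k$-line on which $p$ has the value $s_p$. Since $|B|+2\le N+1$, we
are done.

The second outcome gives $[s^p;B]\subseteq\R_{t+2}$. Pass the line $[s^p;u]$
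along the edge $u\to p$. The resulting $p$-line lies in $\R_{t+3}$ and contains
either $s$ or $s^u$. If it contains $s$, we are done. Otherwise choose
$k\in B\setminus\{u\}$. This variable is satisfied at $s$, and $u\to k$, so it
is dissatisfied at $s^u$. Hence $[s^u;k]\subseteq\R_{t+4}$, and $B$ is live at
$(s,t+4)$. This suffices, as $4\le N+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $D=2$]
Apply Lemma~\ref{lem:ind} with $W=V$ and $t=1$. Every solution is reachable in
at most $N^2-N+2\le N^2$ steps. The time bound follows from
Lemma~\ref{lem:prob}.
\end{proof}

\subsection*{Balanced Problems}

A \emph{positive circulation} on a finite directed multigraph gives each edge a
positive weight, in such a way that inflow equals outflow at every vertex. We
use the standard fact that one exists if and only if every edge lies on a
directed cycle.

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
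Form a multigraph on $V$ with one edge $e=(j,m,i)$ from $j$ to $i$ for each
clause $m$, each $i\in S_m$ and each $j\in V_m\setminus\{i\}$. By (B), it has a
positive circulation $f$. Let $f_j$ be the common value of the inflow and
outflow at $j$.

Form a second multigraph $\Lambda$, whose vertices are all of the lines in
$\D^V$. For each $e=(j,m,i)$ and each assignment $x$ that violates $m$, include
an edge from $[x;j]$ to $[x;i]$, with the positive weight
\[
f(e)\,\omega_m(x)\prod_{k\in V}\mu_k(x_k).
\]
Consider a line $[x;j]$. By \eqref{eq:bal}, each $e$ that leaves $j$ contributes
$f(e)\prod_{k\ne j}\mu_k(x_k)$ to the outflow of this line. Likewise, each $e$
that enters $j$ contributes $f(e)\prod_{k\ne j}\mu_k(x_k)$ to its inflow. Both
totals equal $f_j\prod_{k\neq j}\mu_k(x_k)$. The weights therefore form a
positive circulation, and every edge of $\Lambda$ lies on a directed cycle.

Fix any starting assignment, and let $\R$ be the set of assignments reachable
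from it. Consider an edge of $\Lambda$ from $[x;j]$ to $[x;i]$, arising from the
assignment $x$. If $[x;j]\subseteq\R$, then $[x;i]\subseteq\R$, because
$x\in\R$ and $i\in U(x)$. The edge lies on a cycle, so following the rest of
that cycle gives the converse:
\begin{equation}\label{eq:back}
[x;i]\subseteq\R\quad\Longrightarrow\quad[x;j]\subseteq\R .
\end{equation}

Let $s$ be a solution, and choose $x\in\R$ that differs from $s$ in as few
variables as possible. Suppose that $x$ violates a clause $m$. By (A) there is
some $i\in S_m$, and then $[x;i]\subseteq\R$. Since $s$ satisfies $m$, some
$j\in V_m$ has $x_j\neq s_j$. We have $[x;j]\subseteq\R$, either because $j=i$
or by \eqref{eq:back}. This line contains an assignment that is closer to $s$
than $x$ is, a contradiction. So $x$ is a solution, and Lemma~\ref{lem:prob}
applies.
\end{proof}

\subsection*{Classification}

\begin{lemma}\label{lem:opt}
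If $\Gamma$ has an opt-out, then CFL solves every satisfiable $\Gamma$-problem
that fulfills (A). A solution is reachable from every assignment in at most $N$
steps.
\end{lemma}
\begin{proof}
The unary clauses on variable $i$ allow a nonempty set of values, and this set
contains a safe value $c_i$. Once $x_i=c_i$, variable $i$ is satisfied whatever
the other variables do. In each step, move some dissatisfied variable $i$ to
$c_i$. No variable moves twice, so a solution is reached within $N$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sufficiency follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:opt}. For
necessity, suppose that $\Gamma$ is not breakable and has no opt-out.

We first build a satisfiable $\Gamma$-problem with a variable $v$ that lies in
every clause and is the only variable that senses anything. We also give values
$z$ to the other variables, such that no value of $v$ completes $z$ to a
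solution.

Suppose that some $R\in\Gamma$ of arity at least two is disjoint from some line.
Use a single clause with the relation $R$. Put $v$ in the position that varies
along the line, and let $z$ be the fixed coordinates of the line. The problem is
satisfiable because $R\ne\emptyset$.

Otherwise, every relation of arity at least two meets every line. As there is no
opt-out, there is a nonempty set $L$ that contains no safe value and is either
$\D$ or an intersection of unary relations from $\Gamma$. Impose those unary
relations, if any, on $v$. For each $c\in L$, choose $R_c\in\Gamma$ of arity at
least two and a tuple outside $R_c$ in which $c$ appears. Add a clause with the
relation $R_c$, with $v$ in a position where the tuple has $c$ and with new
variables in the other positions. Let $z$ give the new variables their values in
the tuple. Then every value of $v$ violates some clause. The problem is
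nevertheless satisfiable: give $v$ any value in $L$, and in each non-unary
clause adjust one new variable along a line until that clause holds.

It remains to arrange (B) and (C). Since $\Gamma$ is not breakable, some
$R^*\in\Gamma$ of arity $r\ge2$ contains a line. To simplify notation, suppose
that the line varies in the first position, so that
$(c,h_2,\dots,h_r)\in R^*$ for all $c\in\D$. Add new variables $u_2,\dots,u_r$.
For every earlier variable $w$, including $v$, add the clause
$(x_w,x_{u_2},\dots,x_{u_r})\in R^*$, sensed by all of its variables. Every
other variable is now joined to $u_2$ in both directions, so (B) holds. The pair
$v,u_2$ fulfills (C), and (A) is clear.

When $x_{u_l}=h_l$ for all $l$, the added clauses hold whatever the other values
are. The enlarged problem is therefore satisfiable. Now start from these values
together with $z$. For every value of $v$, the set of dissatisfied variables is
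exactly $\{v\}$. So no other variable ever moves, and no solution is reachable.
By Lemma~\ref{lem:prob}, CFL does not solve the problem.
\end{proof}

\end{document}
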